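# The Maximum Deviation of a Histogram for Sums: All Limit Laws Under a Moment of Positive Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest excess of the empirical histogram of $k$ copies of a sum $S_n$ over its expected value. The summands are independent, identically distributed and integer-valued, with span 1, and the largest expected count is large compared with $\log n$. Diaconis and Freedman obtained a double-exponential limit, asymptotically independent of the location, assuming a third moment and a larger $k$. We show that, with suitable norming, finiteness of all moments of order less than 2 is enough, and that no single moment of order $r<2$ is enough. Under a moment of order $r\in(0,2)$, the possible subsequential limits are exactly the laws $\exp\{-\int e^{-sx}\nu(ds)\}$, with $\nu$ a probability on $[1,2/r]$. In every stable domain of attraction, the location is asymptotically normal. For finite variance and the original range of $k$, the original norming constants are correct if and only if $E\{X^2;|X|>u\}=o(1/\log u)$.

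## 1. Introduction.

A histogram drawn from data differs from the histogram of the underlying probabilities, and one measure of the error is the largest amount by which a bar is too tall. When the observations are sums, the law of this error might be expected to depend very little on the law of the summands. This paper determines how far that is so.

Let $X,X_1,X_2,\ldots$ be independent and identically distributed, with integer values and span 1:
$$\gcd\{i-j:\ P(X=i)P(X=j)>0\}=1. \tag{1.1}$$
Put $S_n=X_1+\cdots+X_n$ and $p_j=P(S_n=j)$. In a sample of $k=k(n)$ independent copies of $S_n$, let $N_j$ count those falling in cell $j$. Define
$$M=\max_j\,(N_j-kp_j), \tag{1.2}$$
and let $L$ be the least index attaining the maximum. Dependence on $n$ is often suppressed, and limits are as $n\to\infty$. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\mu,\sigma^2$ for the mean and variance of $X$ when they exist.

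Diaconis and Freedman (1980, 1982a) assumed $E|X|^3<\infty$ and
$$k/[\sqrt n\,(\log n)^3]\to\infty. \tag{1.3}$$
They proved that the maximizing index is unique with probability tending to one, and that
$$P\{L<n\mu+y\sigma\sqrt{2n/\log n},\ M<z_n(x)\}\to\Phi(y)\exp(-\sigma\sqrt2\,e^{-x/2}), \tag{1.4}$$
where
$$z_n(x)=\Big[\frac{k}{\sigma\sqrt{2\pi n}}(\log n-2\log\log n+x)\Big]^{1/2}.$$
Section 5 of the 1980 report considers the condition $E\{X^2\log^c(1+|X|)\}<\infty$. It sketches a proof that $c>2$ suffices for (1.4), shows by example that $c<1$ does not, and leaves $1\le c\le2$ open.

Our moment assumption is that, for some $r$ with $0<r\le2$,
$$E|X|^q<\infty\quad\text{whenever } 0<q<r. \tag{1.5}$$
The variance may be infinite even if $r=2$, and no limit law is assumed for $S_n$. Let $p^*=\max_jp_j$, and let $m$ be any index with $p_m=p^*$. Put $\lambda_j=kp_j$ and $\lambda=kp^*$. Our growth assumption is
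$$\lambda/\log n\to\infty. \tag{1.6}$$
For finite variance, this says $k/(\sqrt n\log n)\to\infty$. By Freedman (1977), that is needed for the rescaled histogram to approach the normal curve uniformly.

To define the norming constants, let
$$I(a,t)=(a+t)\log(1+t/a)-t,\qquad \psi(a,t)=\frac{\sqrt a}{t\sqrt{2\pi}}\,e^{-I(a,t)}, \tag{1.7}$$
with $\psi(0,t)=0$. We will see that for large $n$ there is just one $t_n>1$ with
$$\sum_j\psi(\lambda_j,t_n)=1. \tag{1.8}$$
Set
$$b_n=\lambda/t_n,\qquad w_j=\psi(\lambda_j,t_n),\qquad s_j=p^*/p_j,\qquad \nu_n=\sum_{j:\,p_j>0} w_j\delta_{s_j},$$
where $\delta_s$ is the unit mass at $s$. Thus $w$ is a probability on the integers, and $\nu_n$ is a probability on $[1,\infty)$. For a finite measure $\nu$ with compact support in $[1,\infty)$, let
$$G_\nu(x)=\exp\Big\{-\int e^{-sx}\,\nu(ds)\Big\}.$$

**(1.9) Theorem.** *Assume (1.1), (1.5) and (1.6).*

*(a) The probability that the maximum in (1.2) is attained at only one index tends to 1.*

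*(b) The sequence $\nu_n$ is tight, and its limit points are carried by $[1,2/r]$. Along any subsequence on which $\nu_n\to\nu$ weakly,*
$$P\{M\le t_n+b_nx\}\to G_\nu(x).$$

*(c) Suppose $\nu_n\to\delta_1$, as is always the case if $r=2$. Then*
$$\sup_{A\subset\mathbb Z,\ x\in\mathbb R}\big|P\{L\in A,\ M\le t_n+b_nx\}-w(A)\exp(-e^{-x})\big|\to0.$$

The list of limits in (b) cannot be shortened. One distribution produces all of them.

**(1.10) Theorem.** *Let $0<r<2$, and let $k(n)/(n^{1/r}\log n)\to\infty$. There is a symmetric $X$ with $E|X|^r<\infty$, satisfying (1.1) and (1.6), such that every probability on $[1,2/r]$ is a limit point of $\nu_n$. For this $X$, no affine normalization of $M$ has a nondegenerate limit law, and $L$ and $M$ are not asymptotically independent.*

So 2 is the critical moment order, both for the double-exponential law and for independence.

In a domain of attraction the answer is more explicit. Suppose $(S_n-c_n)/a_n$ converges in law to a nondegenerate stable distribution, with index $\alpha\in(0,2]$ and density $f$. By (5.1) below, $f$ has a unique mode $x_0$, and $f''(x_0)<0$. Let
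$$\rho=a_n\sqrt{f(x_0)/|f''(x_0)|}.$$
Every $X$ with span 1 and finite variance is covered, with $\rho=\sigma\sqrt n$.

**(1.11) Theorem.** *Assume (1.1) and (1.6), and let $X$ be in the domain of attraction of a stable law. Then*
$$P\Big\{L\le m+\frac{y\rho}{\sqrt{\log\rho}},\ \ I(\lambda,M)\le\log\rho-\log\log\rho+x\Big\}\to\Phi(y)\exp(-e^{-x}/\sqrt2).$$

The last result says when $m$ and $\lambda$ can be replaced by their normal approximations, and $I$ by a quadratic.

**(1.12) Theorem.** *Assume (1.1), $EX^2<\infty$, and $k/(\sqrt n\log n)\to\infty$. Then (1.4) holds for all $x$ and $y$ if and only if (1.3) holds and*
$$E\{X^2;\ |X|>u\}=o(1/\log u)\quad\text{as }u\to\infty. \tag{1.13}$$

Condition (1.13) follows from $E\{X^2\log(1+|X|)\}<\infty$. So (1.4) is true throughout the open range $1\le c\le2$. We do not treat summands having no moment of positive order, or samples with $\lambda=O(\log n)$.

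Besides the papers already mentioned, the closest work is Freedman (1982), which extends the argument for (1.4) to a general theorem on scaled multinomial variables. Theorem (1.11) is a result of the same kind. The use of $I$ in place of a quadratic is also known: see Kolchin, Sevastyanov and Chistyakov (1978), and Anderson, Coles and Hüsler (1997) for maxima of Poisson variables. Diaconis and Freedman (1980) point out that such a correction is needed when (1.3) fails. Maxima of independent normal variables with unequal variances are discussed by Engelke, Kabluchko and Schlather (2015) and by Zhang, Miao and Mao (2026). The contribution here is to determine which limits can arise from sums under a given moment condition, and to find the exact condition (1.13).

Section 2 explains the number $2/r$. Section 3 collects estimates, and section 4 proves (1.9). Theorems (1.11) and (1.12) are proved in sections 5 and 6. The example for (1.10) is built in section 7. Throughout, $c$ and $C$ are positive constants which do not depend on $n$ and may change from line to line.

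## 2. A Heuristic Calculation.

Nothing in this section is used in the proofs. Think of the $N_j-\lambda_j$ as independent normal variables with variances $\lambda/s_j$. A group of $n^\kappa$ cells having $s_j$ near $s$ then has a maximum near
$$\sqrt{2(\kappa/s)\lambda\log n}.$$

Two facts restrict the groups which can supply the overall maximum. First, convolution flattens the top of the probability histogram, so that at least $n^{1/2-o(1)}$ cells have $s_j$ near 1. A competing group therefore needs $\kappa/s\ge1/2$. Second, (1.5) keeps $p^*$ above $n^{-1/r-o(1)}$. Since the probabilities add to one, $\kappa\le1/r$. Together these give $s\le2/r$.

The weight $w_j$ approximates the chance that $N_j-\lambda_j$ exceeds $t_n$. Raising the level by $b_nx$ multiplies this chance by about $e^{-s_jx}$. The number of cells above the new level should then be nearly Poisson with mean $\int e^{-sx}\nu_n(ds)$, which leads to $G_\nu$.

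To obtain a prescribed $\nu$, we will make the probability histogram look like a staircase, with a step of height $p^*/s$ and width about $n^{s/2}$ for each atom $s$ of $\nu$.

## 3. Some Probability Estimates.

Let $\chi$ be the characteristic function of $X$. Condition (1.1) alone implies
$$|\chi(u)|\le e^{-cu^2}\quad\text{for }|u|\le\pi. \tag{3.1}$$
Indeed, $1-|\chi(u)|^2=E\{1-\cos u(X_1-X_2)\}$ is at least $cu^2$ near zero, and is positive for $0<|u|\le\pi$.

The first lemma establishes the two facts used in section 2. It takes the place of a local limit theorem.

**(3.2) Lemma.** *Assume (1.1) and (1.5).*

*(a) $p^*\le Cn^{-1/2}$. If $0<q<2$ and $E|X|^q<\infty$, then $p^*\ge cn^{-1/q}$. In particular, $1/p^*\le n^{1/r+o(1)}$.*

*(b) $s_j\to1$ uniformly for $|j-m|\le\sqrt n/\log n$.*

*Proof.* Claim (a). The upper bound follows from (3.1) by Fourier inversion. By the Marcinkiewicz–Zygmund law of large numbers, $(S_n-nv)/n^{1/q}\to0$ for a suitable constant $v$. So, for large $n$, some interval of length $n^{1/q}$ has probability at least $1/2$. This gives the lower bound.

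Claim (b). Let $T=(\log n)^{3/4}/\sqrt n$, and
$$F(x)=\frac1{2\pi}\int_{-T}^Te^{-iux}\chi(u)^n\,du.$$
By (3.1) and (a),
$$\sup_j|p_j-F(j)|\le\exp\{-c(\log n)^{3/2}\}=o(p^*).$$
The function $F$ is entire of exponential type at most $T$, and bounded on the line. For such functions, Bernstein's inequality states that $\|F'\|_\infty\le T\|F\|_\infty$; see Boas (1954, chapter 11). Every real number is within $1/2$ of an integer, so
$$\|F\|_\infty\le(1+o(1))p^*+\tfrac12T\|F\|_\infty.$$
Hence $\|F\|_\infty\le2p^*$ for large $n$. Then $|p_j-p_m|\le2Tp^*|j-m|+o(p^*)$, which is $o(p^*)$ in the stated range. □

We turn to the functions in (1.7). We have
$$I(a,t)=\int_0^t\log(1+v/a)\,dv,\qquad I(a,t)=\frac{t^2}{2a}-(1+o(1))\frac{t^3}{6a^2}\quad\text{as }t/a\to0. \tag{3.3}$$
So $\psi$ increases in $a$, and strictly decreases in $t$ when $a>0$. Since $e^{-I(a,1)}=e[a/(a+1)]^{a+1}\le ea$,
$$\psi(\lambda_j,t)\le e\sqrt k\,\lambda_j\quad\text{for }t\ge1. \tag{3.4}$$
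Consequently $\sum_j\psi(\lambda_j,t)$ is finite, continuous and strictly decreasing on $[1,\infty)$.

**(3.5) Lemma.** *Let $a$ and $t>0$ depend on $n$. Suppose $a/\log n\to\infty$ and $t^2=\beta a\log n$, where $\beta$ stays in a compact subset of $(0,\infty)$.*

*(a) Both $\psi(a,t)$ and $e^{-I(a,t)}$ are of the form $n^{-\beta/2+o(1)}$.*

*(b) If $Y$ is Poisson with mean $a$, then $P(Y>a+t)\sim\psi(a,t)$.*

*(c) Each of the sums*
$$\sum_{j:\,\lambda_j\le a}\psi(\lambda_j,t),\qquad\sum_{j:\,\lambda_j\le a}P(N_j>\lambda_j+t)$$
*is at most $(k/a)\,n^{-\beta/2+o(1)}$.*

The sequences $a$ and $\beta$ are arbitrary, so these estimates hold uniformly over the ranges in which they will be used.

*Proof.* Note that $t/a\to0$ and $t^2/a\to\infty$. Claim (a) follows from (3.3).

Claim (b). Let $i$ be the least integer exceeding $a+t$. Stirling's formula and (3.3) give
$$P(Y=i)\sim(2\pi i)^{-1/2}e^{-I(a,i-a)}\sim(2\pi a)^{-1/2}e^{-I(a,t)}.$$
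Fix $\epsilon>0$. For $h\ge0$, the ratio
$$P(Y=i+h)/P(Y=i)=\prod_{l=1}^h\frac a{i+l}$$
is at most $(1+t/a)^{-h}$. For $h\le\epsilon t-1$, it is at least $(1+(1+\epsilon)t/a)^{-h}$. Since $\epsilon t^2/a\to\infty$, the sum of these ratios lies between $(1+o(1))a/[(1+\epsilon)t]$ and $(1+o(1))a/t$. Now let $\epsilon\to0$.

Claim (c). For large $n$ and $0<v\le a$,
$$-v\,\frac{\partial I}{\partial v}(v,t)=\int_0^t\frac{u}{v+u}\,du\ge\frac{t^2}{2(a+t)}\ge1.$$
Therefore $e^{-I(v,t)}\le(v/a)e^{-I(a,t)}$. In either sum, the $j$th term is at most $e^{-I(\lambda_j,t)}$. For the first sum, this is because $t^2\ge a$. For the second, it is the Chernoff bound obtained from $Ee^{uN_j}\le\exp\{\lambda_j(e^u-1)\}$. Finally, use (a) and $\sum_j\lambda_j=k$. □

## 4. Proof of theorem (1.9).

Assume (1.1), (1.5) and (1.6). We first locate $t_n$ and dispose of the cells of small probability. Write
$$\theta_n=\frac{t_n^2}{\lambda\log n},\qquad \xi_j=\frac{N_j-\lambda_j-t_n}{b_n}.$$

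**(4.1) Lemma.** *For large $n$, equation (1.8) has a unique root $t_n>1$, and*
$$1\le\liminf\theta_n\le\limsup\theta_n\le2/r.$$
*For each $s>2/r$ and each real $x$,*
$$\sum_{j:\,s_j\ge s}w_j\to0\qquad\text{and}\qquad\sum_{j:\,s_j\ge s}P(\xi_j>x)\to0.$$

*Proof.* Fix $\theta>0$ and put $t=\sqrt{\theta\lambda\log n}$. Then
$$n^{1/2-\theta/2+o(1)}\le\sum_j\psi(\lambda_j,t)\le n^{1/r-\theta/2+o(1)}.$$
The lower bound comes from (3.2b) and (3.5a). The upper bound comes from (3.2a) and (3.5c), with $a=\lambda$. The sum thus tends to infinity if $\theta<1$, and to zero if $\theta>2/r$. This proves the assertions about $t_n$.

Now $b_n/t_n=1/(\theta_n\log n)\to0$. Apply (3.5c) with $a=\lambda/s$, and with $t=t_n$ or $t=t_n+b_nx$. Both sums in the statement are at most $n^{1/r-s/2+o(1)}$, which tends to zero. □

Let $J=\{j:s_j\le1+2/r\}$. Since $t_n/\lambda\to0$ and $b_nt_n=\lambda$, the integral in (3.3) shows that
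$$I(\lambda/s,t_n+b_nx)=I(\lambda/s,t_n)+sx+o(1), \tag{4.2}$$
uniformly for bounded $s\ge1$ and bounded $x$.

**(4.3) Lemma.** *Fix $d\ge1$. Uniformly over distinct $j_1,\ldots,j_d\in J$ and bounded $x_1,\ldots,x_d$,*
$$P\{\xi_{j_i}>x_i\text{ for }1\le i\le d\}\sim\prod_{i=1}^dw_{j_i}\exp(-s_{j_i}x_i).$$

*Proof.* Let the $Y_j$ be independent Poisson variables with means $\lambda_j$. If the $N_j$ are replaced by the $Y_j$, the assertion follows from (3.5b) and (4.2). By (3.5a–b), it remains true if the event is further restricted by $Y_{j_i}\le\lambda_{j_i}+2t_n$ for all $i$.

The $N_j$ are distributed as the $Y_j$ given $\sum_j Y_j=k$. Write $\pi_a$ for the Poisson probability function with mean $a$. For nonnegative integers $v_i$,
$$\frac{P\{N_{j_i}=v_i\text{ for all }i\}}{P\{Y_{j_i}=v_i\text{ for all }i\}}=\frac{\pi_{k'}(k'-R)}{\pi_k(k)},$$
where $k'=k-\sum_i\lambda_{j_i}$ and $R=\sum_i(v_i-\lambda_{j_i})$. Here $k'\sim k$, because $p^*\to0$. By the local limit theorem for the Poisson law, the ratio is $\exp(-R^2/2k')+o(1)$, uniformly in the $v_i$.

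So the ratio is always at most $1+o(1)$, which gives the upper bound. On the restricted event, $0\le R\le2dt_n$, while
$$t_n^2/k=\theta_np^*\log n\to0$$
by (3.2a). The ratio is then $1+o(1)$, which gives the lower bound. □

**(4.4) Proposition.** *Let $A_n$ be sets of integers. Suppose that, along a subsequence,*
$$\sum_{j\in A_n}w_j\delta_{s_j}\to\nu',\qquad\sum_{j\notin A_n}w_j\delta_{s_j}\to\nu''$$
*weakly. Then, along that subsequence,*
$$P\Big\{\max_{j\in A_n}\xi_j\le x,\ \max_{j\notin A_n}\xi_j\le y\Big\}\to G_{\nu'}(x)\,G_{\nu''}(y).$$

Here an unattained maximum is read as a supremum, and an empty one as $-\infty$.

*Proof.* By (4.1), indices outside $J$ can be ignored. Put $x_j=x$ on $A_n$ and $x_j=y$ elsewhere, and let $u_j=w_je^{-s_jx_j}$. By (4.1),
$$\sum_{j\in J}u_j\to u=\int e^{-sx}\nu'(ds)+\int e^{-sy}\nu''(ds).$$
Also $\max_{j\in J}u_j\to0$, since $w_j\le\psi(\lambda,t_n)\le n^{-1/2+o(1)}$.

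Consider the number of $j\in J$ with $\xi_j>x_j$. By (4.3), its $d$th factorial moment is $1+o(1)$ times the sum of $u_{j_1}\cdots u_{j_d}$ over distinct indices in $J$. This tends to $u^d$. The number is therefore asymptotically Poisson with mean $u$, and it vanishes with probability tending to $e^{-u}$. □

*Proof of theorem (1.9).* Claim (b) follows from (4.1), and from (4.4) with $A_n=\mathbb Z$. In particular, $\max_j\xi_j$ is tight.

Claim (a). By tightness and (4.1), it is enough to prove the following for each fixed $B$: the chance that two of the $\xi_j$, $j\in J$, share a value in $(-B,B]$ tends to zero.

Divide $(-B,B]$ into $h$ half-open intervals of equal length. If $(x,x']$ is one of them, then (4.3) and inclusion-exclusion give, uniformly over $i\ne j$ in $J$,
$$P\{\xi_i,\xi_j\in(x,x']\}=w_iw_j\big[(e^{-s_ix}-e^{-s_ix'})(e^{-s_jx}-e^{-s_jx'})+o(1)\big].$$
This is at most $w_iw_j[Ch^{-2}+o(1)]$, where $C$ depends only on $B$ and $r$. Sum over the pairs and the intervals. The chance of a tie has upper limit at most $C/h$, and $h$ is arbitrary.

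Claim (c). In the setting of (4.4), the two maxima converge jointly in law, on $[-\infty,\infty)^2$, to independent variables with distribution functions $G_{\nu'}$ and $G_{\nu''}$. Each limit variable is finite and continuously distributed, unless its measure is zero, in which case it equals $-\infty$. The measures are not both zero, so the limit variables are almost surely different. Hence, uniformly in $x$,
$$P\{L\in A_n,\ M\le t_n+b_nx\}\to\int_{-\infty}^xG_{\nu'+\nu''}(u)\Big[\int se^{-su}\,\nu'(ds)\Big]du. \tag{4.5}$$

Now suppose $\nu_n\to\delta_1$, and let the $A_n$ be arbitrary. Every subsequence has a further subsequence on which $w(A_n)$ converges, say to $\omega$. There $\nu'=\omega\delta_1$ and $\nu''=(1-\omega)\delta_1$, and the right side of (4.5) equals $\omega\exp(-e^{-x})$. This proves (c). □

## 5. Domains of Attraction.

Assume the hypotheses of (1.11). We use the following standard facts; see Ibragimov and Linnik (1971, chapter 2 and section 4.2). Condition (1.5) holds with $r=\alpha$; the scale satisfies $a_n=n^{1/\alpha+o(1)}$; and $-\log|\chi(u)|$ varies regularly at zero with index $\alpha$.

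**(5.1) Lemma.** *The stable density $f$ attains its maximum at just one point $x_0$, and $f''(x_0)<0$.*

*Proof.* By Kwaśnicki (2020, Corollary 1.3), the $i$th derivative of $f$ tends to zero at $\pm\infty$ and changes sign exactly $i$ times.

Let $x_0$ be a maximum point. Then $f'$ vanishes at $x_0$ and at $\pm\infty$. It is positive somewhere to the left of $x_0$ and negative somewhere to the right. So $f''$ takes the signs $+,-$ in that order to the left of $x_0$, and $-,+$ to the right. If $f''(x_0)=0$, the mean value theorem shows that $f'''$ takes the signs $+,-,+,-,+,-$ in order, which is impossible. Thus $f''(x_0)<0$. In particular $f'$ changes sign at every maximum point, so there is only one. □

By Fourier inversion, $a_np_j=F_n((j-c_n)/a_n)$, where $F_n$ is the real function
$$F_n(x)=\frac1{2\pi}\int_{-\pi a_n}^{\pi a_n}e^{-iux}\,e^{-iuc_n/a_n}\chi(u/a_n)^n\,du. \tag{5.2}$$
The convergence of $F_n$ to $f$ may be too slow for direct use. We will compare $F_n$ with its own maximum instead, and this requires no rate.

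**(5.3) Lemma.** *The product $\rho p^*$ has a positive finite limit. With $u_j=(j-m)/\rho$:*

*(a) $s_j-1\ge c\min(1,u_j^2)-C/\rho$ for all $j$ and all large $n$;*

*(b) $s_j-1=(\tfrac12+o(1))u_j^2+O(1/\rho)$ whenever $u_j\to0$.*

*Proof.* First,
$$|\chi(u/a_n)|^n\le C\exp(-c|u|^{\alpha/2})\quad\text{for }|u|\le\pi a_n.$$
For $1\le|u|\le\epsilon a_n$ with $\epsilon$ small, this follows from Potter's bounds for regularly varying functions, since $-n\log|\chi(1/a_n)|$ has a positive limit. For $\epsilon a_n\le|u|\le\pi a_n$, it follows from (3.1), since $a_n^{\alpha/2}=o(n)$. By dominated convergence, $F_n\to f$ and $F_n''\to f''$ uniformly on the line.

In view of (5.1), for large $n$ the function $F_n$ has a maximum point $x_n\to x_0$, and $F_n''\le-c$ on a fixed neighborhood of $x_0$. Off that neighborhood, $F_n$ is below its maximum by a fixed amount. Therefore
$$F_n(x_n)-F_n(x)\ge c\min\{1,(x-x_n)^2\}\quad\text{for all }x,$$
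$$F_n(x_n)-F_n(x)=(\tfrac12|f''(x_0)|+o(1))(x-x_n)^2\quad\text{if }x-x_n\to0.$$
Compare $m$ with the integer nearest to $c_n+a_nx_n$. This gives $m=c_n+a_nx_n+O(1)$, and
$$a_np^*=F_n(x_n)+O(a_n^{-2})\to f(x_0).$$
So (a) and (b) hold with $1-p_j/p^*$ in place of $s_j-1$. The lemma follows, since $s_j-1=s_j(1-p_j/p^*)$. □

*Proof of theorem (1.11).* Put $\ell=\log\rho\sim\alpha^{-1}\log n$. There are $n^{1/\alpha+o(1)}$ cells with $|j-m|\le\rho/\ell$. On these, $s_j\to1$ by (5.3b), so $w_j=n^{-\theta_n/2+o(1)}$. The weights add to one, so $\liminf\theta_n\ge2/\alpha$. With (4.1), this shows that $\theta_n\to2/\alpha$; that is,
$$t_n^2/2\lambda\sim\ell.$$
By (3.5c), the cells with $s_j\ge2$ now have total weight at most $n^{-1/\alpha+o(1)}$.

Uniformly for $1\le s\le2$,
$$\frac{\partial}{\partial s}I(\lambda/s,t_n)=\int_0^{t_n}\frac{v\,dv}{\lambda+sv}\sim\ell.$$
So, uniformly over the cells with $s_j<2$,
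$$w_j/w_m=s_j^{-1/2}\exp\{-(1+o(1))\,\ell\,(s_j-1)\}.$$
Let $y_j=(j-m)\sqrt\ell/\rho$, and apply (5.3) to these cells. If $y_j$ is bounded, then $w_j/w_m=\exp(-y_j^2/2)+o(1)$. If $|j-m|\le\rho$, then $w_j/w_m\le C\exp(-cy_j^2)$. The remaining cells with $s_j<2$ number at most $2/p^*=O(\rho)$, and each has $w_j/w_m\le C\rho^{-c}$. Their contribution to $\sum_j w_j/w_m$ is $o(\rho/\sqrt\ell)$.

Riemann sums with mesh $\sqrt\ell/\rho$ now give
$$w_m\,\rho\sqrt{2\pi/\ell}\to1,\qquad w\{j:y_j\le y\}\to\Phi(y).$$
The second relation and (5.3b) imply $\nu_n\to\delta_1$. Since $w_m\sim(4\pi\ell)^{-1/2}e^{-I(\lambda,t_n)}$, the first relation and (4.2) imply
$$I(\lambda,t_n+b_nx)=\ell-\log\ell-\log\sqrt2+x+o(1).$$
Finally, $M\ge0$ and $I(\lambda,\cdot)$ is increasing on $[0,\infty)$. The theorem follows from (1.9c). □

## 6. The Exact Moment Condition.

Assume (1.1) and $EX^2<\infty$. Take $c_n=n\mu$ and $a_n=\rho=\sigma\sqrt n$. We need the leading term of the error in the normal approximation to $p^*$. The method is the leading-term approach of Hall (1982), applied to the local limit theorem.

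Let $Z=(X-\mu)/\sigma$ and $\tau(u)=E\{Z^2;|Z|>u\}$. Define
$$D_n=nE\Big\{e^{-Z^2/2n}-1+\frac{Z^2}{2n}\Big\},\qquad\eta_n=E\{Z^2\min(1,|Z|/\sqrt n)\}.$$
Both are positive and tend to zero, and $\eta_n\ge c/\sqrt n$.

**(6.1) Lemma.** *(a) $D_n\log n\to0$ if and only if (1.13) holds.*

*(b) $\eta_n^2=o(D_n)+O(n^{-1/2})$.*

*Proof.* For $v\ge0$, the function $e^{-v}-1+v$ lies between two positive multiples of $\min(v,v^2)$. So $D_n$ has the exact order of $E\{Z^2\min(1,Z^2/n)\}$, and
$$c\,\tau(\sqrt n)\le D_n\le C[\tau(n^{1/4})+n^{-1/2}].$$
Claim (a) follows, because $\tau$ is monotone and (1.13) is equivalent to $\tau(u)=o(1/\log u)$.

For (b), split the expectation defining $\eta_n$ at $|Z|=n^{1/4}$. The Cauchy–Schwarz inequality gives
$$\eta_n\le n^{-1/4}+C[\tau(n^{1/4})D_n]^{1/2}.\qquad\square$$

**(6.2) Proposition.** $\ \sigma\sqrt{2\pi n}\,p^*=1+D_n+O(\eta_n^2)$, *and* $m-n\mu=O(\eta_n\sqrt n)$.

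*Proof.* Let $\chi_0$ be the characteristic function of $Z$, and put
$$R_n(u)=n[\chi_0(u/\sqrt n)-1]+u^2/2.$$
Since $|e^{iv}-1-iv+v^2/2|\le\min(v^2,|v|^3)$,
$$|R_n(u)|\le u^2E\{Z^2\min(1,|uZ|/\sqrt n)\}\le(u^2+|u|^3)\eta_n.$$
If $\epsilon$ is small enough, then for $|u|\le\epsilon\sqrt n$,
$$n\log\chi_0(u/\sqrt n)=-u^2/2+R_n(u)+O(u^4/n),$$
and each of the last two terms is at most $u^2/8$ in modulus. The inequality $|e^z-1-z|\le|z|^2e^{|z|}$ gives, in this range,
$$\big|\chi_0(u/\sqrt n)^n-e^{-u^2/2}[1+R_n(u)]\big|\le C\eta_n^2(1+u^8)e^{-u^2/4}.$$
By (3.1), the range $|u|>\epsilon\sqrt n$ contributes an exponentially small amount to (5.2). So, uniformly in $x$,
$$F_n(x)=\varphi(x)+H_n(x)+O(\eta_n^2),\qquad H_n(x)=\frac1{2\pi}\int_{-\infty}^\infty e^{-iux}e^{-u^2/2}R_n(u)\,du.$$
Both $H_n$ and $H_n'$ are uniformly $O(\eta_n)$. By Fubini's theorem,
$$H_n(0)=nE\{\varphi(Z/\sqrt n)-\varphi(0)\}+\tfrac12\varphi(0)=\varphi(0)D_n.$$

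Evaluating at the integer nearest to $n\mu$ gives
$$\rho p^*\ge\varphi(0)(1+D_n)-C\eta_n^2.$$
Evaluating at $m$, with $v=\min(1,|m-n\mu|/\rho)$, gives
$$\rho p^*\le\varphi(0)(1+D_n)-cv^2+C\eta_nv+C\eta_n^2.$$
These inequalities force $v=O(\eta_n)$, and both assertions follow. □

*Proof of theorem (1.12).* Fix $x$, and note that $z_n(x)/\lambda\to0$. By (3.3), (6.1b) and (6.2),
$$I(\lambda,z_n(x))=\tfrac12(\log n-2\log\log n+x)-(1+o(1))\Delta_n+o(1),$$
where
$$\Delta_n=\tfrac12D_n\log n+\tfrac16\sqrt{(\log n)^3/\lambda}.$$
The two terms of $\Delta_n$ are positive, so they cannot cancel. By (6.1a), $\Delta_n\to0$ if and only if both (1.3) and (1.13) hold.

Next,
$$\log\rho-\log\log\rho=\tfrac12\log n-\log\log n+\log(2\sigma)+o(1),$$
and $\rho/\sqrt{\log\rho}\sim\sigma\sqrt{2n/\log n}$. The limit in (1.11) is a continuous distribution function, so the convergence there is uniform. Hence, for $-\infty<y\le\infty$,
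$$P\{L<m+y\sigma\sqrt{2n/\log n},\ M<z_n(x)\}=\Phi(y)\exp\{-\sigma\sqrt2\,e^{-x/2+(1+o(1))\Delta_n}\}+o(1). \tag{6.3}$$

If (1.4) holds for all $x$ and $y$, then $P\{M<z_n(x)\}\to\exp(-\sigma\sqrt2e^{-x/2})$. Taking $y=\infty$ in (6.3) shows that $\Delta_n\to0$.

Conversely, suppose $\Delta_n\to0$. Then $\eta_n^2=o(1/\log n)$ by (6.1b), so $m-n\mu=o(\sqrt{n/\log n})$ by (6.2). Now (6.3) yields (1.4). □

## 7. An Example With All the Limits.

Fix $r<2$ and the sequence $k(n)$ of theorem (1.10). The plan follows Doeblin's (1940) construction of a universal law for sums. At each stage we add jumps so rare that they hardly affect the values of $n$ already treated. The work lies in choosing jumps which produce a given $\nu$.

Let $\Pi$ be a finite symmetric measure on the integers, with $\Pi\{1\}>0$. Take $X$ compound Poisson with jump measure $\Pi$:
$$\chi(u)=\exp\sum_x(\cos ux-1)\Pi\{x\}.$$
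Then $X$ is symmetric and takes every integer value with positive probability. The sum $S_n$ is compound Poisson with jump measure $n\Pi$. Put
$$\|\Pi\|=\sum_x(1+|x|^r)\,|\Pi\{x\}|.$$
If $\|\Pi\|<\infty$, then $E|X|^r<\infty$, because $|x_1+\cdots+x_q|^r\le q^r\sum_i|x_i|^r$.

We need a continuity property, for fixed $n$ and $k$. Coupling the jumps shows that the sequence $(p_j)$, as an element of $\ell^1$, is continuous in $\Pi$. By (3.4) and dominated convergence,
$$(\Pi,t)\mapsto(\psi(\lambda_j,t))_{j\in\mathbb Z}\in\ell^1\quad\text{is continuous for }t\ge1. \tag{7.1}$$
Suppose (1.8) has a root $t_n>1$ for a given $\Pi$. By (7.1) and strict monotonicity in $t$, it has one for all nearby jump measures, and the root varies continuously. So does $\nu_n$, in the weak topology.

**(7.2) Proposition.** *Let $\Pi$ be as above, with finite support. Let $\nu=\sum_{i=0}^d\omega_i\delta_{\beta_i}$ be a probability, where $d\ge1$, every $\omega_i>0$, and*
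$$1=\beta_0<\beta_1<\cdots<\beta_d<2/r.$$
*There are symmetric, finitely supported measures $\Gamma_n$, with $\|\Gamma_n\|\to0$, having the following property. If the jump measure $\Pi+\Gamma_n$ is used at time $n$, then (1.8) has a root $t_n>1$ for large $n$, and $\nu_n\to\nu$.*

*Proof.* Step 1: a family of jump measures. For $1\le i\le d$, let $K_i=\lceil n^{\beta_i/2}\rceil$, and let $U_i$ be the uniform distribution on the integers in $[-K_i,K_i]$. Define $B_i>0$ by
$$B_0^2=n\sum_xx^2\Pi\{x\},\qquad B_i^2=\tfrac16(\beta_i-\beta_{i-1})K_i^2\log n\quad(1\le i\le d).$$
Thus $B_i=n^{\beta_i/2+o(1)}$ for $0\le i\le d$.

Fix $\epsilon\in(0,1)$ so small that the intervals $[(1-\epsilon)/\beta_i,(1+\epsilon)/\beta_i]$ are disjoint. Let $g=(g_0,\ldots,g_d)$ range over their product. The $g_i$ will be the heights of the steps, and all estimates below are uniform in $g$. Put $g_{d+1}=0$ and $h_i=g_i-g_{i+1}$. The $h_i$ are bounded away from zero and infinity. For $1\le i\le d$, let
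$$\gamma_i=\log\frac{h_iB_i}{h_{i-1}B_{i-1}}\sim\tfrac12(\beta_i-\beta_{i-1})\log n.$$
These numbers are positive for large $n$. Define
$$\Gamma_{n,g}=\frac1n\sum_{i=1}^d\gamma_iU_i.$$
Because $\beta_d<2/r$,
$$\|\Gamma_{n,g}\|=O(n^{r\beta_d/2-1}\log n)\to0.$$

Step 2: the probability histogram. With jump measure $\Pi+\Gamma_{n,g}$, write $S_n=V_0+\cdots+V_d$ as a sum of independent variables. Here $V_0$ has jump measure $n\Pi$. For $i\ge1$, $V_i$ is the sum of $Q_i$ independent draws from $U_i$, where $Q_i$ is Poisson with mean $\gamma_i$. We claim that, uniformly in $j$,
$$B_i\,P\{V_0+\cdots+V_i=j,\ Q_i\ge1\}=\varphi(j/B_i)+o(1). \tag{7.3}$$
For $i=0$ the condition on $Q_i$ is omitted, and (7.3) is the usual local limit theorem.

Let $i\ge1$. Given $Q_i=q\ge1$, every point probability of $V_0+\cdots+V_i$ is at most $1/(2K_i+1)\le C\sqrt{\gamma_i}/B_i$. By Chebyshev's inequality,
$$P\{|Q_i-\gamma_i|>\gamma_i^{5/6}\}\le\gamma_i^{-2/3}.$$
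So these values of $Q_i$ contribute $O(\gamma_i^{-1/6})$ to the left side of (7.3). It remains to prove the local limit theorem conditionally on $Q_i=q$, where $q\sim\gamma_i$.

The characteristic function of $U_i$ satisfies
$$|\widehat U_i(u)|\le(1+cK_i^2u^2)^{-1/2}\quad\text{for }|u|\le\pi.$$
Indeed, put $K'=2K_i+1$, so that $\widehat U_i(u)=\sin(K'u/2)/[K'\sin(u/2)]$. If $K'|u|\ge2\pi$, use $|\widehat U_i(u)|\le\pi/(K'|u|)$. If $K'|u|\le2\pi$, then $0\le\widehat U_i(u)\le1-cK_i^2u^2$, since $1-\cos v\ge2v^2/\pi^2$ for $|v|\le\pi$.

For $|u|\le\pi B_i$, the conditional characteristic function of $(V_0+\cdots+V_i)/B_i$ therefore has modulus at most
$$(1+cu^2/q)^{-q/2}\le(1+cu^2/2)^{-1}.$$
It also converges pointwise to $e^{-u^2/2}$. In fact, $V_i/B_i$ is conditionally a sum of uniformly small centered terms with total variance tending to 1, while $V_0+\cdots+V_{i-1}$ is centered with variance $o(B_i^2)$. Fourier inversion and dominated convergence prove (7.3).

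Now decompose $p_j$ according to the largest $i$ with $Q_i\ge1$, taking $i=0$ if there is none. Since
$$P\{Q_{i+1}=\cdots=Q_d=0\}=e^{-\gamma_{i+1}-\cdots-\gamma_d}=\frac{h_iB_i}{h_dB_d},$$
we obtain, uniformly in $j$,
$$\lambda_j=\Lambda\Big[\sum_{i=0}^dh_i\exp(-j^2/2B_i^2)+o(1)\Big],\qquad\Lambda=\frac k{\sqrt{2\pi}\,h_dB_d}. \tag{7.4}$$
For large $n$, $k/\Lambda\le n^{1/r}$. Hence $\Lambda/\log n\to\infty$.

Step 3: the weights of the steps. Put $t=\sqrt{\Lambda\log n}$, and define the zones
$$A_0=\{j:|j|\le B_0\log n\},\qquad A_i=\{j:B_{i-1}\log n<|j|\le B_i\log n\}\quad(1\le i\le d).$$
Zone $A_i$ has $n^{\beta_i/2+o(1)}$ cells. By (7.4), $\lambda_j\le(g_i+o(1))\Lambda$ throughout this zone. Moreover, $\lambda_j=(g_i+o(1))\Lambda$ on the part where $|j|\le B_i/\log n$, and this part also has $n^{\beta_i/2+o(1)}$ cells. By (3.5a) and the monotonicity of $\psi$,
$$\sum_{j\in A_i}\psi(\lambda_j,t)=n^{(\beta_i-1/g_i)/2+o(1)}. \tag{7.5}$$
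Outside all the zones, $\lambda_j=o(\Lambda)$. By (3.5c) with $a=r\Lambda/4$, the sum of $\psi(\lambda_j,t)$ over these outer cells is at most $n^{-1/r+o(1)}$.

Let $W_i(g)$ be the sum in (7.5), with the outer cells included when $i=d$. It is continuous in $g$, by (7.1). It tends uniformly to zero on the face $g_i=(1-\epsilon)/\beta_i$, and to infinity on the face $g_i=(1+\epsilon)/\beta_i$.

The Poincaré–Miranda theorem (Miranda, 1940) states that a continuous map from a box in $\mathbb R^{d+1}$ to $\mathbb R^{d+1}$ has a zero, provided that for each $i$ its $i$th coordinate is negative on the lower $i$th face and positive on the upper one. So for large $n$ there is a $g=g(n)$ with
$$W_i(g)=\omega_i\quad\text{for }0\le i\le d.$$
Set $\Gamma_n=\Gamma_{n,g(n)}$. Since $\sum_i\omega_i=1$, the number $t$ is the root $t_n$ of (1.8). Also $w(A_i)\to\omega_i$.

Step 4: the limit. Since $\omega_i>0$, relation (7.5) forces $g_i(n)\to1/\beta_i$. By (7.4), $\lambda=(g_0+o(1))\Lambda\sim\Lambda$. So $s_j\ge\beta_i-o(1)$ uniformly on $A_i$. For fixed $\zeta>0$, the cells in $A_i$ with $s_j\ge\beta_i+\zeta$ have total weight at most
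$$|A_i|\,\psi\big(\lambda/(\beta_i+\zeta),t\big)=n^{-\zeta/2+o(1)}.$$
Thus $\sum_{j\in A_i}w_j\delta_{s_j}\to\omega_i\delta_{\beta_i}$ for each $i$, and $\nu_n\to\nu$. □

*Proof of theorem (1.10).* The probabilities allowed in (7.2) are weakly dense among those on $[1,2/r]$. Choose a sequence $\nu^{(1)},\nu^{(2)},\ldots$ of them which has every probability on that interval as a limit point. Start with $\Pi_0=\delta_1+\delta_{-1}$, $n_0=1$ and $\epsilon_0=1$.

At stage $l\ge1$, use (7.2) to choose $n_l>n_{l-1}$ and a finitely supported symmetric $\Pi_l\ge\Pi_{l-1}$ with two properties. First,
$$\|\Pi_l-\Pi_{l-1}\|\le2^{-l}\min(\epsilon_0,\ldots,\epsilon_{l-1}).$$
Second, when computed from $\Pi_l$, the root $t_{n_l}$ exceeds 1 and $\nu_{n_l}$ is within Lévy distance $1/l$ of $\nu^{(l)}$. Then use the continuity noted after (7.1) to choose $\epsilon_l>0$, so that adding to $\Pi_l$ any symmetric measure of norm at most $\epsilon_l$ moves $\nu_{n_l}$ by less than $1/l$.

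Let $X$ have jump measure $\Pi=\lim_l\Pi_l$. Then $\|\Pi\|<\infty$, so $E|X|^r<\infty$. Condition (1.6) follows from (3.2a) and the assumption on $k$. Since $\|\Pi-\Pi_l\|\le\epsilon_l$, the measure $\nu_{n_l}$ for this $X$ is within $2/l$ of $\nu^{(l)}$. So every probability $\nu$ on $[1,2/r]$ is a limit point of $\nu_n$. By (1.9b), every corresponding $G_\nu$ is a subsequential limit law of $(M-t_n)/b_n$.

The function $\log(-\log G_\nu)$ is linear if $\nu$ is a point mass, and strictly convex otherwise. The limits are therefore not all of one type. By the convergence of types theorem, no affine normalization of $M$ has a nondegenerate limit along the full sequence.

Finally, take a subsequence on which $\nu_n\to\frac12(\delta_1+\delta_\beta)$, with $\beta=2/r$. Apply (4.5) to the sets $\{j:s_j<(1+\beta)/2\}$. In the limit law, the conditional probability that $L$ lies in this set, given that the normalized maximum is $x$, equals
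$$\frac{e^{-x}}{e^{-x}+\beta e^{-\beta x}}.$$
This depends on $x$, so asymptotic independence fails. □
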